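\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[compress]{cite}
\allowdisplaybreaks
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\trace}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dive}{div}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Px}{\mathbb{P}_{\theta,x}}
\newcommand{\one}{\mathbf{1}}

\title{Exact Prediction Regions for Unknown Gaussian Autoregressions via Safety Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prediction regions are constructed for stationary Gaussian vector autoregressions with unknown mean, coefficients, and noise covariance. Their coverage, conditional on the current state, equals the nominal level exactly, for all parameters and all states, at finite sample sizes. Except with super-polynomially small probability, they are ordinary least-squares ellipsoids of asymptotically minimal volume. Earlier methods for this problem leave a coverage error that decays polynomially. The construction steers a trivial region towards the learned one by moves that preserve coverage, while a safety filter keeps inclusion probabilities between zero and one. Stationarity cannot be dropped. If the initial state is fixed, exact coverage inflates the expected volume by at least the reciprocal of the absolute determinant of the system matrix, however long the record is.
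\end{abstract}

\section{Introduction}
A forecast is usually reported with a region that should contain the next observation with a stated probability. In Gaussian regression with exogenous regressors, Student's interval achieves that probability \textit{exactly}, although the coefficients and the variance are unknown. Its derivation fails for an autoregression, where each response is also the next regressor. There is a further complication. The forecaster has seen the current state, so the relevant probability is conditional on that state, and this conditioning changes the distribution of the estimates. These difficulties have been studied at least since Phillips~\cite{phillips}. To our knowledge, it has remained open whether an autoregression admits prediction regions that have exact conditional coverage and, like Student's interval, approach the best region for known parameters.

In this paper, the question is answered for Gaussian autoregressions. For stationary processes of any order and dimension, such regions exist (Theorem~\ref{tho:main}). For first-order systems started from a fixed state, they do not, even in the scalar case (Theorem~\ref{tho:fixed}).

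The construction adapts the safety filter of Farokhi, Leong, Zamani, and Shames~\cite{farokhi}. They learn a model by least squares, estimate the noise covariance from its residuals, and change a nominal input as little as possible subject to tightened polytopic constraints, with margins that shrink as data accumulate. We use this architecture, though none of their theorems, to control the prediction region itself. The controlled state determines the probability with which each point is included in the region. The nominal input drives these probabilities towards the indicator of the learned ellipsoid, and the filter stops them from leaving $[0,1]$. The main new ingredient is a supply of bounded moves that leave the coverage unchanged for all parameters at once.

Most earlier work corrects the plug-in region asymptotically. The plug-in coverage error is $\mathcal{O}(1/T)$ for a record of length $T$. Analytic and simulation-based corrections reduce it to $\mathcal{O}(T^{-3/2})$~\cite{bnc,vidoni,kabaila}. Bootstrap regions are also justified asymptotically~\cite{thombs,beran,pan}, as is sample splitting~\cite{beutner}. Exact prediction is available for regression with exogenous regressors~\cite{vovk}. For dependent data, conformal prediction has marginal guarantees with an error that depends on mixing~\cite{chernozhukov,barber}. Exact finite-sample regions for autoregressions are known for the \textit{parameters}~\cite{dufour,care}. Guarding against every model in a confidence set, as in~\cite{farokhi}, gives a lower bound on coverage but not an equality.

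Several of our tools are classical. Running the process backwards to condition on its last state is used in~\cite{thombs}. Producing statistics with parameter-free mean by differential operators is due to Wijsman~\cite{wijsman} and was developed by Linnik~\cite{linnik}. We also use Stein's identity~\cite{stein}, Bogovskii's averaging formula~\cite{bogovskii}, the invariant-subspace solution of Riccati equations~\cite{laub}, two-sided regression~\cite{ogawara,dufour}, and the fact that different Markov processes can have the same bridges~\cite{fitzsimmons}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:prelim} gives the two identities behind the moves. The region is constructed and analyzed in Section~\ref{sec:filter}. Section~\ref{sec:fixed} treats fixed initial states, and Section~\ref{sec:conclusions} lists what remains open. Proofs are in the appendices.

\subsubsection*{Notation}
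We write $x[k_0\!:\!k_1]$ for $(x[k_0],\dots,x[k_1])$. The Euclidean and induced norms are $\|\cdot\|$. The symbol $\|\cdot\|_\infty$ denotes the largest absolute entry of an array, or the supremum norm of a function. Tuples of matrices and vectors are treated as vectors. The standard Gaussian measure on $\R^q$ is $\Gamma$, its density is $\phi$, and $\Gamma h:=\int h\,\mathrm{d}\Gamma$. The indicator and the Lebesgue measure of a set $\mathcal{C}$ are $\one_{\mathcal{C}}$ and $\vol(\mathcal{C})$. All sets and functions are Borel.

\section{Problem Formulation}\label{sec:problem}
The observations $x[0\!:\!T]$ in $\R^n$ follow
\begin{align}\label{eqn:system}
x[k+1]-\mu=A(x[k]-\mu)+w[k],
\end{align}
where the $w[k]$ are i.i.d.\ $\mathcal{N}(0,W)$ and independent of $x[0]$. The parameter $\theta=(\mu,A,W)$ is unknown. It ranges over the set $\Theta$ on which $W\succ0$ and $A$ has spectral radius less than one. Higher-order models are covered in Subsection~\ref{sec:higher}. The following holds except in Section~\ref{sec:fixed}.

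\begin{assumption}\label{assum:stationary}
The process is stationary, i.e., $x[0]\sim\mathcal{N}(\mu,\Sigma)$ with $\Sigma=A\Sigma A^\top+W$.
\end{assumption}

The target is $y:=Hx[T+1]$, where $H\in\R^{q\times n}$ is known and has full row rank. Let $\Px$ be the Gaussian conditional law of the process given $x[T]=x$. Under $\Px$, the target is independent of the data and has law $\mathcal{N}(\nu,\Omega)$, where
\begin{align*}
\nu:=H(I-A)\mu+HAx,\qquad \Omega:=HWH^\top.
\end{align*}
Fix $\delta\in(0,1)$. The smallest set with probability $1-\delta$ under this law is an ellipsoid. Its volume is denoted by $v_\theta$. A prediction region is a set $\mathcal{R}\subseteq\R^q$ whose indicator is a measurable function of the data and the candidate point.

\begin{definition}[Exactness]
A region $\mathcal{R}$ is exact at $(\theta,x)$ if $\Px\{y\in\mathcal{R}\}=1-\delta$.
\end{definition}

Exactness alone is easy to achieve with a coin: report $\R^q$ with probability $1-\delta$, and the empty set otherwise. The difficulty is to combine it with efficiency.

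\begin{problem}\label{prob:main}
Find regions that are exact at every $(\theta,x)\in\Theta\times\R^n$ and satisfy $\vol(\mathcal{R})\to v_\theta$ in $\Px$-probability as $T\to\infty$.
\end{problem}

\section{Preliminary Results}\label{sec:prelim}
Let $z[k]:=x[T-k]$. Under $\Px$, this is a Markov chain with $z[0]=x$ and
\begin{align}\label{eqn:backward}
z[k+1]-\mu=F(z[k]-\mu)+\tilde w[k].
\end{align}
Here $F:=\Sigma A^\top\Sigma^{-1}$, and the $\tilde w[k]$ are i.i.d.\ $\mathcal{N}(0,V)$ with $V:=\Sigma-F\Sigma F^\top\succ0$. Factoring the density of $(x[0],x[1])$ in both time directions, and comparing the precision matrices, gives $\det V=\det W$ and
\begin{subequations}\label{eqn:DQ}
\begin{align}
Q&:=A^\top W^{-1}=V^{-1}F,\\
D&:=W^{-1}+A^\top W^{-1}A=V^{-1}+F^\top V^{-1}F.
\end{align}
\end{subequations}

A bounded statistic cannot be unbiased for an unbounded parameter. The first result shows that it can be unbiased up to an unknown scalar, and that this scalar can be shared by all the parameters.

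\begin{proposition}\label{prop:ratio}
Let each entry of the vector $p(\theta)$ be a rational function of $\theta$ whose denominator has no zero in $\Theta$. Let $L:=3n+2$. There exist a closed ball $\mathcal{B}\subset\R^n$ of positive radius and a function $f$ with $\|f\|_\infty\le1$, neither depending on $\theta$, such that
\begin{align*}
\E\{f(z[k\!:\!k\!+\!L])\,|\,z[k]=s\}=m_\theta(s)\,(1,p(\theta))
\end{align*}
for all $\theta\in\Theta$ and $s\in\R^n$. The scalar function $m_\theta$ is positive and continuous on $\mathcal{B}$, and zero elsewhere.
\end{proposition}
\begin{proof}See Appendix~\ref{app:ratio}.\end{proof}

The second result expresses the effect of a model error on a Gaussian expectation through an operator that is linear in that error.

\begin{proposition}\label{prop:stein}
Let $h$ be bounded with $\Gamma h=0$. For every $e=(E,\zeta)\in\R^{q\times q}\times\R^q$, there is a function $\mathcal{G}_eh$, linear in $e$ and in $h$, such that
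\begin{align}\label{eqn:Gbound}
\|\mathcal{G}_eh\|_\infty\le\kappa\|e\|_\infty\|h\|_\infty,
\end{align}
where $\kappa\ge1$ depends only on $q$. Moreover,
\begin{align}\label{eqn:stein}
\E\{h(Y)-\mathcal{G}_eh(Y)\}=0
\end{align}
whenever $Y$ is Gaussian with precision matrix $I+E\succ0$ and mean $(I+E)^{-1}\zeta$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:stein}.\end{proof}

Finally, the data can supply their own coin.

\begin{proposition}\label{prop:coin}
Let $T\ge4n+6$. There is a function $U$ of $x[0\!:\!4n\!+\!6]$ that, under every $\Px$, is uniform on $[0,1]$ and independent of $x[4n\!+\!6\!:\!T\!+\!1]$. This also holds when $x[0]$ is deterministic.
\end{proposition}
\begin{proof}See Appendix~\ref{app:coin}.\end{proof}

\section{Data-Driven Prediction Region}\label{sec:filter}
Let $T\ge8n+12$ and $\delta_0:=\min\{\delta,1-\delta\}$. Choose a margin $\gamma\in(0,\delta_0)$ and sets $\mathcal{C}_-\subset\mathcal{C}_+\subset\R^q$ with
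\begin{align*}
\Gamma(\mathcal{C}_\pm)=1-\delta\pm\gamma.
\end{align*}
They may be balls, polytopes, or half-spaces. Put $\mathcal{S}:=\mathcal{C}_+\setminus\mathcal{C}_-$ and
\begin{align*}
k_0&:=\lfloor T/4\rfloor,& J&:=\big\lceil\gamma\sqrt{T/\log T}\big\rceil,\\
\ell&:=\lfloor T/(4LJ)\rfloor,& \varepsilon&:=\delta_0\gamma/(32\kappa).
\end{align*}

\subsection{Learned Model}
Regress $x[k+1]$ on $(1,x[k])$ over $T-k_0\le k<T$. Let $\hat c$ and $\hat A$ be the least-squares coefficients, and let $\widehat W$ be the empirical covariance of the residuals. Set $\hat\nu:=H(\hat c+\hat Ax[T])$ and $\widehat\Omega:=H\widehat WH^\top$. If the regression or $\widehat\Omega$ is singular, use $\hat\nu=0$ and $\widehat\Omega=I$ instead. The two plug-in regions are
\begin{align*}
\widehat{\mathcal{R}}_\pm:=\hat\nu+\widehat\Omega^{1/2}\mathcal{C}_\pm.
\end{align*}
Given the data, the standardized target $Y:=\widehat\Omega^{-1/2}(y-\hat\nu)$ has the law in Proposition~\ref{prop:stein}, with the unknown model error
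\begin{align}\label{eqn:error}
e:=\big(\widehat\Omega^{1/2}\Omega^{-1}\widehat\Omega^{1/2}-I,\ \widehat\Omega^{1/2}\Omega^{-1}(\nu-\hat\nu)\big).
\end{align}

Apply Proposition~\ref{prop:ratio} to
\begin{align*}
p(\theta):=\big(\Omega^{-1},\ \Omega^{-1}HA,\ \Omega^{-1}H(I-A)\mu\big).
\end{align*}
By~\eqref{eqn:error}, $(1,e)=M(1,p(\theta))$ for a known matrix $M$ that depends continuously on $(x,\hat\nu,\widehat\Omega)$. Let $|M|\ge1$ be its largest absolute row sum.

Cut the next $J\ell L$ transitions of $z$ into $J$ stages, each consisting of $\ell$ blocks of $L$ transitions. For block $i$ of a stage, which starts at time $k_i$, compute
\begin{align*}
d[i]:=Mf(z[k_i\!:\!k_i\!+\!L])/|M|.
\end{align*}
Then $\|d[i]\|_\infty\le1$ and, with $m[i]:=m_\theta(z[k_i])/|M|\ge0$,
\begin{align}\label{eqn:drift}
\E\{d[i]\,|\,z[0\!:\!k_i]\}=m[i]\,(1,e).
\end{align}

\subsection{Safety Filter}
In each stage, we run the auxiliary system
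\begin{align}\label{eqn:aux}
\xi[i+1]=\xi[i]+u[i]d[i],\qquad \xi[0]=0,
\end{align}
for $0\le i<\ell$. The state $\xi=(\xi_0,\xi_1)$ is partitioned like $(1,e)$. Its safe set is the polytope
\begin{align*}
\mathcal{X}:=\{\xi\,|\,-\varepsilon\le\xi_0\le1,\ \|\xi_1\|_\infty\le\varepsilon\}.
\end{align*}
The nominal input $\bar u[i]$ equals $\bar u:=(\log T)/\ell$ until $\xi_0[i]\ge1-\varepsilon$ first holds, and it is zero from then on. The applied input is
\begin{subequations}\label{eqn:filter}
\begin{align}
u[i]:=&\argmin_{u\ge0}\ |u-\bar u[i]|,\\
&\ \ \mathrm{s.t.}\ \ \xi[i]+ud\in\mathcal{X},\quad\forall d:\|d\|_\infty\le1.
\end{align}
\end{subequations}
Equivalently, each inequality defining $\mathcal{X}$ is tightened by $u$. The input $u=0$ is always feasible, so $\xi[\ell]\in\mathcal{X}$ on every sample path. A stage is called \textit{successful} if $\xi_0[\ell]\ge1-\varepsilon$.

The terminal states update an inclusion probability $\psi_j$ on $\R^q$. Define $\tau_j:=2^{-j}$ and the template
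\begin{align*}
\bar\psi_{\tau,a}:=\tau(1-\delta)+(1-\tau)\big(\one_{\mathcal{C}_-}+\tfrac12\one_{\mathcal{S}}\big)+a\one_{\mathcal{S}},
\end{align*}
for which $\Gamma\bar\psi_{\tau,a}=1-\delta+2\gamma a$. Start from $\psi_0:=1-\delta$, which describes the trivial region. For $j=0,\dots,J-1$, run stage $j$ and set
\begin{subequations}\label{eqn:update}
\begin{align}
a_{j+1}&:=(\Gamma\psi_j-1+\delta)/(2\gamma),\\
h_j&:=\bar\psi_{\tau_{j+1},a_{j+1}}-\psi_j,\\
\psi_{j+1}&:=\psi_j+\xi_0[\ell]\,h_j-\mathcal{G}_{\xi_1[\ell]}h_j.
\end{align}
\end{subequations}
The choice of $a_{j+1}$ ensures that $\Gamma h_j=0$. If a stage is unsuccessful, its update is still applied, but all later stages are skipped. With $\psi$ denoting the last function computed, and $U$ as in Proposition~\ref{prop:coin}, report
\begin{align}\label{eqn:region}
\mathcal{R}:=\big\{y'\in\R^q\,\big|\,\psi\big(\widehat\Omega^{-1/2}(y'-\hat\nu)\big)>U\big\}.
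\end{align}

\begin{theorem}\label{tho:main}
For all $T\ge8n+12$, $\theta\in\Theta$, and $x\in\R^n$, the region~\eqref{eqn:region} satisfies
\begin{align}\label{eqn:exact}
\Px\{y\in\mathcal{R}\}=1-\delta.
\end{align}
Furthermore, there are $C,c>0$, depending only on $(\theta,x,H,\delta)$, such that
\begin{align}\label{eqn:efficient}
\Px\big\{\mathcal{R}\notin\{\widehat{\mathcal{R}}_-,\widehat{\mathcal{R}}_+\}\big\}\le C\exp\big(-c\gamma\sqrt{T/\log T}\big).
\end{align}
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

Take $\mathcal{C}_\pm$ to be centered balls and, for large $T$, take $\gamma=(\log T)^2/\sqrt T$. The right side of~\eqref{eqn:efficient} then decays faster than any power of $T$. Both plug-in ellipsoids converge to the optimal one, because $\gamma\to0$ and the estimates are consistent (Lemma~\ref{lemma:pilot}). This solves Problem~\ref{prob:main}.

\begin{remark}
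The accuracy of the learned model plays no role in~\eqref{eqn:exact}. If the model is poor, $\xi_1$ approaches the boundary of $\mathcal{X}$ early and the filter halts the steering. The region is then less informative, but its coverage is unchanged.
\end{remark}

\begin{remark}
Theorem~\ref{tho:main} is an existence result. The statistic $f$ is nonzero only on rare blocks, so the constants in~\eqref{eqn:efficient} are poor. On the exceptional event, $\mathcal{R}$ can be empty or unbounded. Also, although $\mathcal{R}$ is a function of the data alone, $U$ acts as a randomizer.
\end{remark}

\subsection{Higher Orders and Longer Horizons}\label{sec:higher}
Consider a stationary Gaussian autoregression with positive definite innovation covariance. Let $r$ be at least its order and at least the forecast horizon. Stack the observations into non-overlapping groups of $r$, the last group ending at the current time. The stacked process satisfies~\eqref{eqn:system} and Assumption~\ref{assum:stationary} with a parameter in $\Theta$, and $H$ can select any of the next $r$ observations. Theorem~\ref{tho:main} therefore gives exact and asymptotically optimal one-step, multi-step, and whole-path regions, conditional on the last $r$ observations. Averaging gives exactness conditional on fewer observations, or on none.

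\section{Fixed Initial States}\label{sec:fixed}
In this section, $x[0]$ is a known deterministic vector, and $\Px$ is the corresponding conditional law given $x[T]=x$. A stable system forgets its initial state geometrically, so the region above remains nearly exact.

\begin{proposition}\label{prop:fixed}
With a fixed initial state, the region~\eqref{eqn:region} satisfies $|\Px\{y\in\mathcal{R}\}-(1-\delta)|\le C\exp(-cT)$, and~\eqref{eqn:efficient} still holds. The constants may now also depend on $x[0]$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:fixedprop}.\end{proof}

Removing this exponentially small error has a cost that does not vanish with $T$. Let $\chi^2_n$ be a chi-squared variable with $n$ degrees of freedom and let $\chi^2_{n,1-\delta}$ be its $(1-\delta)$-quantile. Define $\Psi(t):=\mathbb{P}\{\chi_n^2\le t^{2/n}\chi^2_{n,1-\delta}\}$.

\begin{theorem}\label{tho:fixed}
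Let the initial state be fixed, $H=I$, $T\ge2$, and $x\in\R^n$. Suppose that a possibly randomized region $\mathcal{R}$ is exact at $(\theta,x)$ for all $\theta$ in a nonempty open subset of $\Theta$. Then, for every $\theta\in\Theta$ with $\det A\ne0$ and every $t\in(0,1)$,
\begin{align*}
\E_{\theta,x}\{\vol(\mathcal{R})\}&\ge v_\theta/|\det A|,\\
\Px\{\vol(\mathcal{R})>t\,v_\theta/|\det A|\}&\ge1-\delta-\Psi(t)>0.
\end{align*}
\end{theorem}
\begin{proof}See Appendix~\ref{app:fixed}.\end{proof}

Since $|\det A|<1$, Problem~\ref{prob:main} has no solution in this model. For a scalar system with $A=1/2$, for example, an exact interval is on average at least twice as long as the optimal one, for every $T$.

\begin{remark}
The two theorems differ because of the far end of the record. When both ends are pinned, the law of the data depends on $\theta$ only through $(\mu,D,Q)$, and an explosive system shares these values. Under stationarity the far end is free. Proposition~\ref{prop:ratio} uses it to tell the two systems apart.
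\end{remark}

\section{Conclusions}\label{sec:conclusions}
Stationary Gaussian autoregressions admit prediction regions with exact conditional coverage and asymptotically minimal volume. We obtained them by steering a trivial region towards the least-squares ellipsoid under a safety filter. For first-order systems with a fixed initial state, exactness and efficiency are incompatible, although an exponentially small coverage error is attainable. It remains open whether exact and efficient regions can be bounded on every sample path, and whether the construction can be given practical constants.

\appendices

\section{Useful Lemmas}
Here and in Appendix~\ref{app:main}, $C$ and $c$ are positive constants that depend only on $(\theta,x,H,\delta)$ and may change from line to line.

\begin{lemma}\label{lemma:moments}
Consider the average, over $N$ distinct deterministic times $k$, of one entry of $z[k]$, $z[k]z[k]^\top$, or $z[k+1]z[k]^\top$. For $t\in(0,1]$, it deviates from its mean by more than $t$ with $\Px$-probability at most $C\exp(-cNt^2)$.
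\end{lemma}
\begin{proof}
By~\eqref{eqn:backward}, the stacked path is a vector with bounded entries plus a linear image of a standard Gaussian vector $\omega$. The linear map has norm at most $\|V^{1/2}\|\sum_{j\ge0}\|F^j\|<\infty$. The centered average therefore equals $a^\top\omega+\omega^\top B\omega-\trace B$, where $\|a\|^2$, $\|B\|$, and the squared Frobenius norm $\|B\|_F^2$ are at most $C/N$. The first term is Gaussian. For the rest, use the Hanson--Wright inequality~\cite{rv}, by which $|\omega^\top B\omega-\trace B|>t$ has probability at most $2\exp(-c\min\{t^2/\|B\|_F^2,\,t/\|B\|\})$.
\end{proof}

\begin{lemma}\label{lemma:pilot}
For $t\in(0,1]$, we have $\|e\|_\infty\le t$ and $|M|\le C$ with probability at least $1-C\exp(-cTt^2)$.
\end{lemma}
\begin{proof}
The pair $(\hat\nu,\widehat\Omega)$ is a function of averages of the form in Lemma~\ref{lemma:moments}, with $N=k_0$. Their means are within $C/T$ of the stationary moments. The function is smooth near the stationary moments, where it equals $(\nu,\Omega)$. Finally, $e$ is smooth in $(\hat\nu,\widehat\Omega)$ and vanishes at $(\nu,\Omega)$, while $M$ is continuous. The claim follows from Lemma~\ref{lemma:moments}, the range $t\le C/\sqrt T$ being trivial.
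\end{proof}

\begin{lemma}\label{lemma:visits}
With probability at least $1-C\exp(-cN)$, at least $cN$ of any $N$ given consecutive blocks start in $\mathcal{B}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lemma:moments}, with the stated probability, the squared norms of the starting states average at most a constant $C_1$. At least $N/2$ of them are then at most $2C_1$. From any such state, the next block starts in $\mathcal{B}$ with conditional probability at least some $c_1>0$, because the $L$-step transition density is positive and continuous. The conditional probabilities of starting in $\mathcal{B}$ thus sum to at least $c_1(N/2-1)$. By Azuma's inequality, the number of such starts falls short of this sum by more than $c_1N/8$ with probability at most $\exp(-cN)$. Small $N$ is absorbed in $C$.
\end{proof}

\section{Proof of Proposition~\ref{prop:ratio}}\label{app:ratio}
Take $k=0$, and write $s=z[0]$ and $v=z[L]$. By~\eqref{eqn:DQ},
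\begin{align*}
R_\pm:=D\pm(Q+Q^\top)&=(I\pm A)^\top W^{-1}(I\pm A)\\
&=(I\pm F)^\top V^{-1}(I\pm F)\succ0.
\end{align*}
Let $b:=(D,Q,R_-\mu)$. It belongs to the Euclidean space $\mathcal{E}$ of triples made of a symmetric matrix, a square matrix, and a vector. Define $S\in\mathcal{E}$ by
\begin{align*}
S:=\Big(-\tfrac12\sum_{t=1}^{L-1}z[t]z[t]^\top,\ \sum_{t=0}^{L-1}z[t\!+\!1]z[t]^\top,\ \sum_{t=1}^{L-1}z[t]\Big).
\end{align*}
Expanding the squares in the transition densities of~\eqref{eqn:backward} shows that the density of $z[1\!:\!L]$ given $s$ is
\begin{align}\label{eqn:density}
c_\theta(s)\exp(\langle b,S\rangle)\,\eta_\theta(v),
\end{align}
where $c_\theta$ is positive and continuous, and
\begin{align*}
\eta_\theta(v):=\exp\big(-\tfrac12(v-\mu)^\top V^{-1}(v-\mu)-v^\top Q\mu\big).
\end{align*}

\textit{Step 1: A family of bounded statistics.} Consider the path in which $z[3i-1]$ is the $i$-th unit vector $\mathbf{e}_i$, for $1\le i\le n$, and all other states vanish. The derivative of $S$ with respect to $z[t]$ in direction $a$ equals
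\begin{align*}
&(0,0,a)&&\text{for }t=3n+1,\\
&(-\tfrac12(a\mathbf{e}_i^\top+\mathbf{e}_ia^\top),0,a)&&\text{for }t=3i-1,\\
&(0,a\mathbf{e}_i^\top,a)&&\text{for }t=3i.
\end{align*}
These span $\mathcal{E}$, so $z[0\!:\!L]\mapsto(s,S,v)$ is a submersion at this path. Add linear coordinates $r$ to obtain a diffeomorphism $z[0\!:\!L]\mapsto(s,(S,v),r)$ from a neighborhood of the path onto a product of open sets $\mathcal{O}_1\times\mathcal{O}_2\times\mathcal{O}_3$. Let $\mathrm{Jac}$ be its absolute Jacobian determinant. Fix a closed ball $\mathcal{B}\subset\mathcal{O}_1$ and $\chi\in C_c^\infty(\mathcal{O}_3)$ with integral one.

For $\Phi\in C_c^\infty(\mathcal{O}_2)$, define
\begin{align*}
f_\Phi:=\one_{\mathcal{B}}(s)\,\Phi(S,v)\,\chi(r)\,\mathrm{Jac}
\end{align*}
on the neighborhood, and $f_\Phi:=0$ elsewhere. This statistic is bounded and does not depend on $\theta$. Changing variables in~\eqref{eqn:density} for fixed $s$ gives
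\begin{align}
\E\{f_\Phi\,|\,s\}&=\one_{\mathcal{B}}(s)\,c_\theta(s)\,I_\Phi(\theta),\label{eqn:fPhi}\\
I_\Phi(\theta)&:=\int\Phi(S,v)\exp(\langle b,S\rangle)\eta_\theta(v)\,\mathrm{d}S\,\mathrm{d}v.\nonumber
\end{align}
Let $\mathcal{M}$ be the linear space of all the functions $I_\Phi$ on $\Theta$. Integration by parts in $S$ shows that $\mathcal{M}$ is closed under multiplication by the entries of $b$.

\textit{Step 2: One more multiplier.} Let
\begin{align*}
\lambda:=\trace\,(I+F)^{-1}=\trace\,(I+A)^{-1},
\end{align*}
and consider the column of operators $\mathcal{D}:=\nabla_v+Q\mu-Q^\top(v-\mu)$. Since $V^{-1}+Q^\top=(I+F)^\top V^{-1}$, we have
\begin{align*}
\mathcal{D}\eta_\theta&=-(I+F)^\top V^{-1}(v-\mu)\,\eta_\theta,\\
R_+^{-1}\mathcal{D}\eta_\theta&=-(I+F)^{-1}(v-\mu)\,\eta_\theta,\\
\mathcal{D}^\top R_+^{-1}\mathcal{D}\eta_\theta&=\big((v-\mu)^\top V^{-1}(v-\mu)-\lambda\big)\eta_\theta.
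\end{align*}
Also, $(\nabla_v+Q\mu)\eta_\theta=-V^{-1}(v-\mu)\eta_\theta$. Hence
\begin{align}\label{eqn:eigen}
\lambda\eta_\theta=-\big(\mathcal{D}^\top R_+^{-1}\mathcal{D}+(v-\mu)^\top(\nabla_v+Q\mu)\big)\eta_\theta.
\end{align}
The operator on the right involves $\theta$ only through $Q$, $R_+^{-1}$, and $\mu$. It has degree at most one in $R_+^{-1}$ and at most two in $\mu=R_-^{-1}(R_-\mu)$. After multiplication by $\Delta:=\det R_+\,(\det R_-)^2>0$, its coefficients are polynomials in $(b,v)$. Substitute~\eqref{eqn:eigen} into $\Delta\lambda I_\Phi$ and integrate by parts in $v$. The result is a finite sum of members of $\mathcal{M}$, each multiplied by a monomial in $b$. Thus $\mathcal{M}$ is closed under multiplication by every polynomial in $(b,\Delta\lambda)$.

\textit{Step 3: These multipliers determine the parameters.} Let $\mathcal{A}$ be the set of functions $P/P_0$ on $\Theta$, where $P$ and $P_0$ are real polynomials in $(b,\Delta\lambda)$ and $P_0$ has no zero in $\Theta$. This set is closed under sums, products, and division by members that have no zero. It contains $\lambda$ and the entries of $Q$, $R_\pm$, $R_\pm^{-1}$, and $\mu$. We show that it contains the entries of $K:=(I+A)^{-1}$.

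We have $R_+K=W^{-1}+Q$ and $K^\top R_+=W^{-1}+Q^\top=W^{-1}(I+A)$. Therefore
\begin{align*}
(R_+K-Q+Q^\top)K=W^{-1}=R_+K-Q.
\end{align*}
Equivalently, $G\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]=\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]K$, where
\begin{align*}
G:=\begin{bmatrix}0&I\\-R_+^{-1}Q&I+R_+^{-1}(Q-Q^\top)\end{bmatrix}
\end{align*}
has entries in $\mathcal{A}$. Conjugation by $\left[\begin{smallmatrix}I&0\\K&I\end{smallmatrix}\right]$ makes $G$ block triangular, with diagonal blocks $K$ and $I-R_+^{-1}K^\top R_+$. Since $A$ is stable, the eigenvalues of the first block have real parts greater than $1/2$. Those of the second block have real parts less than $1/2$.

Let $G^{[n]}$ be the additive compound of $G$. It acts on the $n$-th exterior power of $\R^{2n}$ by sending $v_1\wedge\dots\wedge v_n$ to $\sum_i v_1\wedge\dots\wedge Gv_i\wedge\dots\wedge v_n$. Its entries are linear in those of $G$. Its eigenvalues, with multiplicity, are the sums of $n$ eigenvalues of $G$ with distinct indices. Only one such sum has the largest real part, so $\lambda=\trace K$ is a simple eigenvalue of $G^{[n]}$.

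The corresponding eigenvector $\pi$ is the exterior product of the columns of $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$. Its coordinates are the $n\times n$ minors of that matrix, which include $1$ and, up to sign, every entry of $K$. The adjugate of $\lambda I-G^{[n]}$ has entries in $\mathcal{A}$. By simplicity, it equals $\pi\varrho^\top$ with $\varrho\ne0$ at every $\theta\in\Theta$. One of its rows is $\varrho^\top$. For each entry $K_{ij}$, another row is $\pm K_{ij}\varrho^\top$. Taking the inner product of these two rows and dividing by $\|\varrho\|^2$ shows that $K_{ij}\in\mathcal{A}$.

It follows that $A=K^{-1}-I$ and $W=(R_+K-Q)^{-1}$ have entries in $\mathcal{A}$, and hence so does $p$.

\textit{Step 4: Conclusion.} Write $p_j=P_j/P_0$ with a common denominator. Multiplying above and below by $P_0$, we may assume that $P_0>0$ on $\Theta$. Fix a nonzero $\Phi\ge0$, so that $I_\Phi>0$. By Step 2, there are $\Phi_j$ with $I_{\Phi_j}=P_jI_\Phi$ for all $j\ge0$. By~\eqref{eqn:fPhi}, the vector $f:=(f_{\Phi_0},f_{\Phi_1},\dots)$ has the required mean, with $m_\theta=\one_{\mathcal{B}}c_\theta P_0I_\Phi$. Rescaling $f$ and $m_\theta$ by a constant gives $\|f\|_\infty\le1$.

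\section{Proof of Proposition~\ref{prop:stein}}\label{app:stein}
Constants $C_q$ depend only on $q$. For $a$ in the unit ball and $y\ne a$, put $\rho:=\|y-a\|$, $\omega:=(y-a)/\rho$, and
\begin{align*}
g_a(y):=-\omega\,\rho^{1-q}\int_\rho^\infty(h\phi)(a+t\omega)\,t^{q-1}\mathrm{d}t.
\end{align*}
For $\chi\in C_c^\infty(\R^q)$, polar coordinates about $a$ and Fubini's theorem give
\begin{align*}
\int g_a^\top\nabla\chi=-\int(\chi-\chi(a))\,h\phi=-\int\chi\,h\phi,
\end{align*}
because $\Gamma h=0$. Thus $\dive g_a=h\phi$ in the sense of distributions. Let $g$ be the average of $g_a/\phi$ over $a$ in the unit ball. Then
\begin{align}\label{eqn:div}
\dive g(y)=h(y)+y^\top g(y).
\end{align}

We have $\|g_a(y)\|\le C_q\|h\|_\infty\rho^{1-q}$, and the average of $\rho^{1-q}$ over $a$ is bounded. Hence $\|g(y)\|\le C_q\|h\|_\infty$ for $\|y\|\le4$. For $\|y\|>4$, we have $\rho\ge1$ and $y^\top\omega\ge\rho-1\ge\|y\|/2$. This gives $\phi(y+t\omega)\le\phi(y)\exp(-t\|y\|/2)$ for $t\ge0$, so
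\begin{align*}
\|g(y)\|\le\|h\|_\infty\int_0^\infty\!\exp(-t\|y\|/2)(1+t)^{q-1}\mathrm{d}t.
\end{align*}
In both cases, $(1+\|y\|)\|g(y)\|\le C_q\|h\|_\infty$. Therefore
\begin{align*}
\mathcal{G}_eh(y):=g(y)^\top(Ey-\zeta)
\end{align*}
satisfies~\eqref{eqn:Gbound}.

Since $g$ and $\dive g$ are bounded, we may integrate by parts against the density of $Y$. This yields $\E\{\dive g(Y)\}=\E\{g(Y)^\top((I+E)Y-\zeta)\}$. Substituting~\eqref{eqn:div} proves~\eqref{eqn:stein}.

\section{Proof of Proposition~\ref{prop:coin}}\label{app:coin}
Consider the $2n+3$ odd times $t\le4n+5$, and condition on the states at all other times. The states $x[t]$ are then independent and Gaussian, with covariance $D^{-1}$ and means
\begin{align*}
\mu+D^{-1}\big(Q^\top(x[t-1]-\mu)+Q(x[t+1]-\mu)\big).
\end{align*}
Their first coordinates form an isotropic Gaussian vector in $\R^{2n+3}$. Its mean lies in the column space of the matrix with rows $(1,x[t-1]^\top,x[t+1]^\top)$, which has $2n+1$ columns. Use Gram--Schmidt to choose two orthonormal vectors orthogonal to these columns. The projections onto them form a centered isotropic Gaussian vector in $\R^2$. Let $U$ be its polar angle divided by $2\pi$. The conditional law of $U$ is uniform for every value of the conditioning variables, which proves the claim.

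\section{Proof of Theorem~\ref{tho:main}}\label{app:main}
\textit{Step 1: The function $\psi$ takes values in $[0,1]$.} Let $a_0:=0$ and $r_j:=\psi_j-\bar\psi_{\tau_j,a_j}$, so that $r_0=0$. We prove by induction that
\begin{align}\label{eqn:invariant}
\|r_j\|_\infty\le\delta_0\gamma\tau_j/8
\end{align}
whenever stages $0,\dots,j-1$ are successful. Suppose that~\eqref{eqn:invariant} holds up to index $j$. For $i\le j$,
\begin{align*}
|a_{i+1}-a_i|=|\Gamma r_i|/(2\gamma)\le\delta_0\tau_i/16.
\end{align*}
Hence $|a_j|,|a_{j+1}|\le\delta_0/8$, and
\begin{align*}
\|h_j\|_\infty\le\tau_j/2+|a_{j+1}-a_j|+\|r_j\|_\infty\le\tau_j.
\end{align*}

For $|a|\le\delta_0/8$ and $\tau\in[0,1]$, the three values of $\bar\psi_{\tau,a}$ lie in $[7\delta_0\tau/8,\,1-7\delta_0\tau/8]$. Thus $\psi_j$ and $\psi_j+h_j$, and all their convex combinations, take values in $[7\delta_0\tau_j/16,\,1-7\delta_0\tau_j/16]$. The filter guarantees $\xi[\ell]\in\mathcal{X}$. By~\eqref{eqn:Gbound}, $\psi_{j+1}$ differs from one of these convex combinations by at most
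\begin{align*}
(1+\kappa)\varepsilon\tau_j\le\delta_0\gamma\tau_j/16=\delta_0\gamma\tau_{j+1}/8.
\end{align*}
So $0\le\psi_{j+1}\le1$, whether or not stage $j$ is successful. If it is successful, then $|\xi_0[\ell]-1|\le\varepsilon$, and the same quantity bounds the distance from $\psi_{j+1}$ to $\psi_j+h_j$. This is~\eqref{eqn:invariant} at index $j+1$.

\textit{Step 2: Exactness.} Let $\Lambda$ be the law of $Y$ given the data. It depends on the data only through $z[0\!:\!k_0]$. Let $\mathcal{F}_j$ be generated by the chain $z$ up to the start of stage $j$. Then $\Lambda$, $e$, $h_j$, and the decision to run stage $j$ are $\mathcal{F}_j$-measurable. Each input $u[i]$ is bounded and is chosen before block $i$ is seen. By~\eqref{eqn:drift} and~\eqref{eqn:aux},
\begin{align*}
\E\{\xi[\ell]\,|\,\mathcal{F}_j\}=\alpha_j(1,e),\quad \alpha_j:=\E\Big\{\sum_{i<\ell}u[i]m[i]\,\Big|\,\mathcal{F}_j\Big\}.
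\end{align*}
The increment in~\eqref{eqn:update} is linear in $\xi[\ell]$. Therefore, by~\eqref{eqn:stein},
\begin{align*}
\E\Big\{\!\int(\psi_{j+1}-\psi_j)\mathrm{d}\Lambda\,\Big|\,\mathcal{F}_j\Big\}=\alpha_j\!\int(h_j-\mathcal{G}_eh_j)\mathrm{d}\Lambda=0.
\end{align*}
Skipped stages leave the function unchanged, so $\E\{\psi(Y)\}=\psi_0=1-\delta$.

Since $k_0+J\ell L\le T/2$ and $T/2\ge4n+6$, the pair $(\psi,Y)$ is determined by $x[4n\!+\!6\!:\!T\!+\!1]$. It is thus independent of $U$. Step 1 now gives
\begin{align*}
\Px\{y\in\mathcal{R}\}=\Px\{U<\psi(Y)\}=\E\{\psi(Y)\}=1-\delta.
\end{align*}

\textit{Step 3: All stages are successful with high probability.} To prove~\eqref{eqn:efficient}, we may assume that $\gamma\sqrt{T/\log T}\ge1$ and that $T$ exceeds a constant, since otherwise we can enlarge $C$. Then $J\le2\gamma\sqrt{T/\log T}$ and $\ell\ge T/(8LJ)$, so
\begin{align}\label{eqn:ubar}
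\bar u\le16L\gamma\sqrt{(\log T)/T}\le\varepsilon/2,\qquad \varepsilon^2/\bar u\ge cJ.
\end{align}
By Lemma~\ref{lemma:pilot}, we have $\|e\|_\infty\le\varepsilon/4$ and $|M|\le C$, except with probability $C\exp(-cJ)$. On this event, $m[i]\ge c$ for every block that starts in $\mathcal{B}$.

Fix a stage, and let $t_k:=\bar u\sum_{i<k}m[i]$. Take $N:=\lceil C_2/\bar u\rceil$ with $C_2$ a sufficiently large constant. We have $N\le\ell$ for large $T$, because $\bar u\ell=\log T$. By Lemma~\ref{lemma:visits} and~\eqref{eqn:ubar}, $t_N\ge2$, except with a further probability $C\exp(-cJ)$.

Consider the unfiltered trajectory $\bar\xi[k]:=\bar u\sum_{i<k}d[i]$. By~\eqref{eqn:drift}, $\bar\xi[k]-t_k(1,e)$ is a martingale, and the entries of its increments are bounded by $2\bar u$. The maximal form of Azuma's inequality gives
\begin{align*}
\max_{k\le N}\|\bar\xi[k]-t_k(1,e)\|_\infty\le\varepsilon/8,
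\end{align*}
except with probability $C\exp(-c\varepsilon^2/(N\bar u^2))\le C\exp(-cJ)$.

On these events, $\bar\xi_0$ reaches $1-\varepsilon$ by time $N$. At every time $k$ before it first does so, $t_k\le1$, and hence
\begin{align*}
-\varepsilon/8\le\bar\xi_0[k]<1-\varepsilon,\qquad\|\bar\xi_1[k]\|_\infty\le3\varepsilon/8.
\end{align*}
Every constraint of $\mathcal{X}$ then has slack at least $\varepsilon/2\ge\bar u$. The filter~\eqref{eqn:filter} therefore never changes the nominal input, and the stage is successful. By a union bound, all stages are successful except with probability $CJ\exp(-cJ)$. The factor $J$ can be absorbed by changing the constants.

\textit{Step 4: The shape of the region.} Suppose that all stages are successful. By~\eqref{eqn:invariant}, $\psi\ge1-2\tau_J$ on $\mathcal{C}_-$, $\psi\le2\tau_J$ outside $\mathcal{C}_+$, and $\psi$ is within $\tau_J$ of a constant on $\mathcal{S}$. The set $\{\psi>U\}$ therefore equals $\mathcal{C}_-$ or $\mathcal{C}_+$, unless $U$ falls in a set of measure at most $6\tau_J=6\cdot2^{-J}$. Since $U$ is independent of the stages, this proves~\eqref{eqn:efficient}.

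\section{Proof of Proposition~\ref{prop:fixed}}\label{app:fixedprop}
Let $k_1:=\lceil T/2\rceil$. The pair $(\mathcal{R},y)$ and the plug-in regions are determined by $U$ and $x[k_1\!:\!T\!+\!1]$. Under either initialization, $U$ is uniform and independent of this segment. The law of the segment given $(x[k_1],x[T])$ is also the same under both. It thus suffices to compare the two laws of $x[k_1]$ given $x[T]=x$.

Under both initializations, the mean and covariance of $(x[k_1],x[T])$ are within $C\exp(-cT)$ of $(\mu,\mu)$ and $\mathrm{diag}(\Sigma,\Sigma)\succ0$. The two conditional laws are therefore Gaussian, with means and covariances within $C\exp(-cT)$ of $\mu$ and $\Sigma$. Their total variation distance is at most $C\exp(-cT)$. Both claims now follow from Theorem~\ref{tho:main}.

\section{Proof of Theorem~\ref{tho:fixed}}\label{app:fixed}
With $x[0]$ fixed, $\Px$ is defined for all $\mu$, all $A$, and all $W\succ0$. These parameters form a connected open set. On this set, $(x[1\!:\!T\!-\!1],y)$ is a nondegenerate Gaussian vector whose natural parameters are real-analytic in $\theta$. After averaging over any external randomization, the coverage is the expectation of a fixed bounded function of this vector. It is therefore real-analytic in $\theta$. It equals $1-\delta$ on an open subset, so it equals $1-\delta$ everywhere, including at explosive parameters.

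Fix $\theta\in\Theta$ with $\det A\ne0$. With $F$ and $V$ as in Section~\ref{sec:prelim}, let
\begin{align*}
\theta':=(\mu,A',W'),\quad A':=F^{-1},\quad W':=F^{-1}VF^{-\top}.
\end{align*}
By~\eqref{eqn:DQ}, $A'^\top W'^{-1}=Q$ and $W'^{-1}+A'^\top W'^{-1}A'=D$. The density of $x[1\!:\!T\!-\!1]$ given both endpoints is proportional to the exponential of
\begin{align*}
&-\tfrac12\sum_{t=1}^{T-1}(x[t]-\mu)^\top D(x[t]-\mu)\\
&\qquad+\sum_{t=0}^{T-1}(x[t]-\mu)^\top Q(x[t+1]-\mu).
\end{align*}
Hence $\mathcal{R}$ has the same law under $\Px$ and $\mathbb{P}_{\theta',x}$. Let $\Lambda':=\mathcal{N}(\mu+A'(x-\mu),W')$. Exactness at $\theta'$ gives
\begin{align}\label{eqn:alias}
\E_{\theta,x}\{\Lambda'(\mathcal{R})\}=1-\delta.
\end{align}

Since $\det W'=\det W/(\det A)^2$, the smallest set with $\Lambda'$-probability $1-\delta$ has volume $v':=v_\theta/|\det A|$. Among sets of a given volume, a level set of the density has the largest probability. Thus $\Lambda'(\mathcal{R})\le\Psi(\vol(\mathcal{R})/v')$, and~\eqref{eqn:alias} yields
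\begin{align*}
\Psi(1)=1-\delta\le\E_{\theta,x}\{\Psi(\vol(\mathcal{R})/v')\}.
\end{align*}
The derivative of $\Psi$ is proportional to $\exp(-t^{2/n}\chi^2_{n,1-\delta}/2)$, so $\Psi$ is strictly increasing and concave. Jensen's inequality gives the first claim. The second follows because the right side is at most $\Psi(t)+\Px\{\vol(\mathcal{R})>tv'\}$.

\end{document}
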